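\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\mR{\mathbb{R}} \def\mC{\mathbb{C}}
\def\bE{\mathbf{E}} \def\bP{\mathbf{P}} \def\bJ{\mathbf{J}}
\def\rT{\mathrm{T}} \def\re{\mathrm{e}} \def\rd{\mathrm{d}}
\def\cA{\mathcal{A}} \def\cE{\mathcal{E}} \def\cF{\mathcal{F}}
\def\cG{\mathcal{G}} \def\cL{\mathcal{L}} \def\cN{\mathcal{N}}
\def\cP{\mathcal{P}} \def\cU{\mathcal{U}} \def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\fD{\mathfrak{D}} \def\fH{\mathfrak{H}}
\def\fP{\mathfrak{P}} \def\fU{\mathfrak{U}}
\def\bra{\langle} \def\ket{\rangle}
\def\Re{\mathrm{Re}} \def\Im{\mathrm{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A Spectral Dichotomy and Lower Tail Asymptotics for
Integral Quadratic Costs of Linear Quantum Stochastic Systems}
\author{Claude}
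\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the finite-horizon integral quadratic cost of an
open quantum harmonic oscillator, regarded as an observable, is
quantised. For every constant positive semi-definite weighting matrix
$\Pi$, its spectrum is shown to be either pure point or purely absolutely
continuous, and a necessary and sufficient condition separates the two
cases. For positive definite $\Pi$, the spectrum is pure point if and
only if $B^\rT\Pi B$ commutes with the commutation matrix of the input
fields, where $B$ is the input matrix. For singular $\Pi$, the type can
change at isolated horizons. When the two matrices do not commute, the
fields are in the vacuum state and the initial state is zero-mean
Gaussian, we also find the logarithmic asymptotics, with its exact
constant, of the probability that the cost is close to its zero-point
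value.
\end{abstract}

\section{INTRODUCTION}

The performance of an open quantum harmonic oscillator (OQHO), with
system variables $X$ driven by a quantum Wiener process $W$, is commonly
described through
\begin{equation}\label{Q}
 Q:=\int_0^T X(t)^\rT\Pi X(t)\rd t,\qquad \Pi=\Pi^\rT\succeq0 .
\end{equation}
Vladimirov, Petersen and James \cite{VPJ19} introduced quantum
Karhunen-Loeve (QKL) expansions of $W$ and $X$, which turn $Q$ into a
quadratic form in countably many position-momentum pairs. They
approximate $\bE\re^Q$ by truncating this form and applying Williamson's
symplectic diagonalization. A positive definite truncation is the energy
of finitely many oscillators, so its distribution is discrete. On the
other hand, the integral of a quadratic form of a classical Gaussian
process has a density unless it is constant. This raises the question of
which behaviour $Q$ itself has.

The QKL expansion of $W$ suggests that both occur. It represents the
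integral of a quadratic form of $W-W(0)$ as a weighted sum of independent
copies of one finite-dimensional quadratic Hamiltonian. Either the vacuum
is a ground state of every copy, or infinitely many copies are excited.
For an OQHO, the modes are coupled by the dynamics and by the ends of the
time interval, so this reasoning no longer applies. Moreover, an infinite
sum of discrete variables can have a singular continuous distribution.

The present paper answers the question for all OQHOs, all $\Pi\succeq0$
and all $T>0$. Either the distribution of $Q$ is purely atomic in every
system-field state, or it has a density in every such state. The
alternative is decided by the high-frequency coefficients of a transfer
function and, for singular $\Pi$, by a symplectic form on the
trajectories of zero cost. When the first of these coefficients already
forces continuity, we obtain a quantum version of the Cameron-Martin
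small ball asymptotics \cite{CM} for vacuum fields and zero-mean Gaussian
initial states.

The closest work on $Q$ is \cite{VJP19,VPJ21}, where it is written as a
sum of commuting oscillator energies by using the eigenbasis of the
commutator kernel. We start from that representation. Those papers and
\cite{VPJ17,VP22} study exponential moments, their growth rates and upper
tail bounds, rather than the spectral type. General quadratic
Hamiltonians are unitarily diagonalised by Nam, Napi\'orkowski and
Solovej \cite{NNS} (see also \cite{D}) when the pairing term, normalised
by the one-particle energy, is a Hilbert-Schmidt operator of norm less
than one. This sufficient condition fails for the two-mode amplifier of
Section~\ref{sec:ex}, and it does not describe the spectrum when
diagonalization is impossible. Distributions of certain time-averaged
quadratic observables in field theory are found in \cite{FFR}. The
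counting statistics of the integrated resonator energy in \cite{C} use
Keldysh ordering and are a different object from the spectral measure of
$Q$.

Section~\ref{sec:Q} recalls the structure of $Q$ as a quadratic
Hamiltonian. Section~\ref{sec:main} formulates the dichotomy, whose three
cases are proved in Sections~\ref{sec:pp}--\ref{sec:deg}.
Section~\ref{sec:tail} treats the lower tail. Section~\ref{sec:ex}
applies the criterion to parametric amplifiers, and
Section~\ref{sec:conc} concludes.

\section{THE COST AS A QUADRATIC HAMILTONIAN}\label{sec:Q}

Consider an OQHO with $n$ system variables and $m$ input field variables
(both numbers are even), governed by the quantum stochastic differential
equation \cite{P}
\begin{equation}\label{dX}
 \rd X=AX\rd t+B\rd W .
\end{equation}
Here, $[X(0),X(0)^\rT]=2i\Theta$ with $\det\Theta\ne0$, and
$[W(s),W(t)^\rT]=2i\min(s,t)J$, where
$$
 J:=I_{m/2}\otimes\bJ,\qquad
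 \bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$
No stability assumption is made on $A$. Write $\Pi=C^\rT C$ with
$C\in\mR^{r\times n}$, and put
$$
 G(z):=C(zI-A)^{-1}B .
$$
A linear change of the system variables, which preserves $Q$ and $G$,
gives $\Theta=I_{n/2}\otimes\bJ$. The tensor product $\fH$ of the initial
space $L^2(\mR^{n/2})$ and the field space for $[0,T]$ is then a Fock
space. Vacuum and coherent vectors refer to this structure.

Let $\cE:=\mC^n\oplus L^2([0,T],\mC^m)$, with the inner product
antilinear in its first argument. For $v=(x,u)\in\cE$, define
\begin{align*}
 \phi(v)&:=x^\rT X(0)+\int_0^T u^\rT\rd W,\\
 (\cG v)(t)&:=C\re^{tA}x+\int_0^t C\re^{(t-\tau)A}Bu(\tau)\rd\tau .
\end{align*}
The operator $\cG:\cE\to L^2([0,T],\mC^r)$ is real and Hilbert-Schmidt
(HS), and $\int_0^T f^\rT CX\rd t=\phi(\cG^*f)$. In terms of the
self-adjoint involution $\Gamma:=i\Theta\oplus iJ$ and the projection
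$\Gamma_-:=\frac12(I-\Gamma)$,
\begin{equation}\label{ccr}
 [\phi(\bar v),\phi(w)]=2\bra v,\Gamma w\ket,\quad
 \bE_{\rm vac}\phi(v)\phi(\bar v)=2\|\Gamma_-v\|^2 .
\end{equation}
We will use the commutator operator and the generator
$$
 \cL:=\cG\Gamma\cG^*,\qquad \cA:=\cG^*\cG\Gamma .
$$

The cost (\ref{Q}) is the sum of $\phi(\cG^*f)^2$ over a real orthonormal
basis of functions $f$. The following facts about such quadratic
Hamiltonians are standard \cite{S,BD,D}. The operator $Q$ is essentially
self-adjoint on the finite-particle vectors, and hence its partial sums
converge to it in the strong resolvent sense. The group
$\fU_s:=\re^{isQ/4}$ satisfies
\begin{equation}\label{flow}
 \fU_s\phi(v)\fU_s^\dagger=\phi(S_sv),\qquad S_s:=\re^{is\cA},
\end{equation}
where $S_s$ is real and symplectic. For a unit coherent vector $\psi$,
the overlap formula for pure Gaussian states gives
\begin{equation}\label{overlap}
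 |\bra\psi,\fU_s\psi\ket|\le
 \prod_{\varsigma>1}\Big(\frac{\varsigma+\varsigma^{-1}}2\Big)^{-1/2},
\end{equation}
where $\varsigma$ runs over the singular values of $S_s$. If
$\bra\psi,\fU_s\psi\ket$ is integrable in $s$ for a total set of vectors
$\psi$, the spectrum of $Q$ is purely absolutely continuous.

Direct multiplication shows that, for $s,y\ge0$,
\begin{align}
 S_s&=I+i\cG^*\int_0^s\re^{i\tau\cL}\rd\tau\,\cG\Gamma,\nonumber\\
 R(y)&:=(I+iy\cA)^{-1}=I-iy\cG^*(I+iy\cL)^{-1}\cG\Gamma .\label{R}
\end{align}
Since $\cL$ is self-adjoint, both norms grow at most linearly. Taylor's
formula therefore yields
\begin{equation}\label{taylor}
 \Big\|S_sv-\sum_{k<K}\frac{(is\cA)^kv}{k!}\Big\|
 \le\frac{1+s\|\cG\|^2}{K!}\|(s\cA)^Kv\| .
\end{equation}

Following \cite{VPJ21}, let $f_k$ be orthonormal eigenfunctions of $\cL$
for its positive eigenvalues $\sigma_k$. Their conjugates correspond to
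$-\sigma_k$, so the vectors $g_k:=\cG^*f_k/\sqrt{\sigma_k}$ satisfy
\begin{equation}\label{gg}
 \bra g_j,\Gamma g_k\ket=\delta_{jk},\qquad
 \bra\bar g_j,\Gamma g_k\ket=0 .
\end{equation}
By (\ref{ccr}), $N_k:=\frac12\phi(g_k)\phi(\bar g_k)$ are commuting
number operators, and
\begin{equation}\label{modes}
 Q=Q_*+4\sum_k\sigma_kN_k+Q_{\rm cl},\qquad Q_*:=\Tr|\cL| .
\end{equation}
Here, $Q_*$ is the zero-point value of the cost. The term $Q_{\rm cl}$ is
the sum of $\phi(\cG^*f)^2$ over a real orthonormal basis of $\ker\cL$.
These variables commute with one another and with every $N_k$.

\section{HIGH-FREQUENCY WEIGHTS AND THE SPECTRAL DICHOTOMY}
\label{sec:main}

The criterion uses an orthogonal version of the Smith-McMillan form at
infinity \cite{Kai}.

\begin{lem}\label{lem:form}
There are finitely many real matrices $M_j$, with $M_1=CB$, and square
real rational matrices $U$, $V$, equal to the identity at infinity, such
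that
\begin{equation}\label{form}
 G=UG_0V,\qquad G_0(z):=\sum_{j\ge1}z^{-j}M_j,
\end{equation}
and $M_j^\rT M_l=0$, $M_jM_l^\rT=0$ for $j\ne l$.\hfill$\square$
\end{lem}
\begin{proof}
If $G\ne0$, let $z^{-j}M_j$ be its leading term. Split the domain as
$\ran M_j^\rT\oplus\ker M_j$ and the target as
$\ran M_j\oplus\ker M_j^\rT$. The block $G_{11}=z^{-j}M_j(I+O(1/z))$ is
invertible, and the other blocks are $O(z^{-j-1})$. Block elimination,
with factors tending to the identity, reduces $G$ to the direct sum of
$z^{-j}M_j$ and $G_{22}-G_{21}G_{11}^{-1}G_{12}=O(z^{-j-1})$. Repeat the
step with this smaller matrix.
\end{proof}

Fix such a factorization, and define the high-frequency weights
$\Pi_j:=M_j^\rT M_j$, so that $\Pi_1=B^\rT\Pi B$. Also, let
$$
 \cN:=\{v\in\cE:\ v\perp\ker\cG,\ \ \cG\Gamma v=0\}.
$$
Consider the conditions
\begin{itemize}
\item[(H)] $\Pi_jJ=J\Pi_j$ for all $j$;
\item[(N)] $\cN=\{0\}$.
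\end{itemize}
The second of them says that the form $\bra v,\Gamma w\ket$ is
nondegenerate on the space $\ker\cG$ of classical trajectories with zero
cost.

\begin{thm}\label{th:main}
Let $\Pi\succeq0$ and $T>0$. If (H) and (N) hold, then $Q$ has pure point
spectrum, that is, a complete system of eigenvectors. Otherwise, its
spectrum is purely absolutely continuous. For $\Pi\succ0$, the first case
occurs if and only if
\begin{equation}\label{crit}
 B^\rT\Pi BJ=JB^\rT\Pi B,
\end{equation}
whatever $A$ and $T$ are.\hfill$\square$
\end{thm}
\begin{proof}
The dichotomy is the union of Theorems~\ref{th:pp}--\ref{th:deg} below.
If $\Pi\succ0$, then $C$ is injective and $G$ vanishes on
$\ker M_1=\ker B$. Thus $G$ and $M_1$ have equal rank, $M_j=0$ for $j>1$,
and (H) reduces to (\ref{crit}). Also,
$\ker\cG=\{0\}\oplus L^2([0,T],\ker B)$. Under (\ref{crit}), this
subspace is invariant under $\Gamma$, which implies (N).
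\end{proof}

\section{THE CASE OF PURE POINT SPECTRUM}\label{sec:pp}

Condition (H) allows the projection $\Gamma_-$ to be carried through the
system with an HS error.

\begin{lem}\label{lem:D}
Under (H), there are a bounded operator $D=D^2$ and an HS operator $Y$
such that $D-D^*$ is HS and
\begin{equation}\label{inter}
 D\cG=\cG(\Gamma_-+Y).
\end{equation}
\hfill$\square$
\end{lem}
\begin{proof}
Put $J_-:=\frac12(I-iJ)$ and $D_0:=\sum_jM_jJ_-M_j^+$, where
$M_j^+=\Pi_j^+M_j^\rT$ is the Moore-Penrose inverse. By (H) and
Lemma~\ref{lem:form}, $D_0$ is Hermitian and $D_0M_j=M_jJ_-$. Hence
\begin{equation}\label{D0}
 D_0^2=D_0,\quad D_0G_0=G_0J_-,\quad D_0=G_0\sum_jz^jJ_-M_j^+ .
\end{equation}
Let $\cU$, $\cV$ be the causal operators on $[0,T]$ with transfer
functions $U$, $V$. They and their inverses differ from the identity by
Volterra operators with bounded kernels, which are HS. Thus
$D:=\cU D_0\cU^{-1}$ is idempotent and $D-D^*$ is HS. By (\ref{D0}),
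$$
 D\cG(0,u)=\cG(0,\cV^{-1}J_-\cV u),
$$
and $\cV^{-1}J_-\cV-J_-$ is HS. This defines $Y$ on the inputs.

To define $Y$ on the finite-dimensional summand of $\cE$, it suffices to
show that $D\cG(x,0)\in\ran\cG$. This function is the restriction of one
with the strictly proper Laplace transform $UD_0U^{-1}C(zI-A)^{-1}x$. By
(\ref{D0}), the transform equals $G(z)w(z)$ for a rational vector $w$.
Write $w=\sum_{l\ge0}z^lw_l+\hat u$, with $\hat u$ strictly proper. Since
$(z^lI-A^l)(zI-A)^{-1}$ is a polynomial, taking strictly proper parts
gives
$$
 Gw=C(zI-A)^{-1}\sum_lA^lBw_l+G\hat u .
$$
Therefore, $D\cG(x,0)=\cG(\sum_lA^lBw_l,u)$, where $u$ has the transform
$\hat u$.
\end{proof}

The next proof tests the eigenvalue equation against $D$. Auxiliary
operators play a similar role in regularity criteria for definitizable
operators in Krein spaces \cite{Cu}.

\begin{thm}\label{th:pp}
Under (H) and (N), $Q$ has pure point spectrum. Its eigenvalues are the
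numbers $Q_*+4\sum_k\sigma_kn_k$, where $(n_k)$ is a finitely supported
sequence of nonnegative integers.\hfill$\square$
\end{thm}
\begin{proof}
If $\cL f=0$, then $\cG^*f\in\cN=\{0\}$. Hence $Q_{\rm cl}=0$. We will
show that
$$
 \nu_K:=\sum_{k\le K}\|\Gamma_-g_k\|^2
$$
is bounded in $K$. Omit the index $k$ and put $p:=\Gamma_-g$. Applying
(\ref{inter}) twice to $\sigma Df=D^2\cG\Gamma\cG^*f$ gives
$$
 \bra f,Df\ket=\bra g,(\Gamma_-+Y)^2\Gamma g\ket
 =\bra p+Y^*g,\,-p+Y\Gamma g\ket .
$$
The left-hand side equals $\bra D^*f,Df\ket$, so its real part is at
least $-\frac14\|(D-D^*)f\|^2$. The real part of the right-hand side is
at most $-\frac12\|p\|^2+\frac32(\|Y^*g\|^2+\|Y\Gamma g\|^2)$.
Consequently,
\begin{equation}\label{key}
 \|\Gamma_-g_k\|^2\le\tfrac12\|(D-D^*)f_k\|^2+\|Y_1g_k\|^2,
\end{equation}
where $Y_1g:=\sqrt3\,(Y^*g,Y\Gamma g)$ is HS. The first term on the right
is summable because the $f_k$ are orthonormal.

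By (\ref{gg}),
$\bra g_j,g_k\ket=\delta_{jk}+2\bra\Gamma_-g_j,\Gamma_-g_k\ket$. The Gram
matrix of $g_1,\dots,g_K$ thus has norm at most $1+2\nu_K$, and every HS
operator $Y_2$ satisfies
\begin{equation}\label{bessel}
 \sum_{k\le K}\|Y_2g_k\|^2\le(1+2\nu_K)\|Y_2\|_{\rm HS}^2 .
\end{equation}

Let $\cE_0$ be the linear span of $\ker\cG$ and all $\Gamma g_k$,
$\Gamma\bar g_k$. If $v\perp\cE_0$, then $\cG\Gamma v$ is orthogonal to
all $f_k$, $\bar f_k$. It is also orthogonal to $\ker\cL$, on which
$\cG^*$ vanishes. Thus $v\in\cN$, and so $\cE_0$ is dense.

We can therefore write $Y_1=Y_2+Y_3$, where
$\|Y_2\|_{\rm HS}^2\le\frac18$ and $Y_3$ has finite rank with
$\ran Y_3^*\subset\cE_0$. By (\ref{gg}), $Y_3g_k=0$ for all but finitely
many $k$. Summing (\ref{key}) and using (\ref{bessel}) gives
$\nu_K\le c+\frac12\nu_K$, with $c$ independent of $K$. This proves the
boundedness.

In a coherent state, $\bE\phi(v)=\bra b,v\ket$ for some $b\in\cE$, and
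$$
 \bE N_k=\|\Gamma_-g_k\|^2+\tfrac12|\bra b,g_k\ket|^2 .
$$
This is summable by (\ref{bessel}), so $(N_k)$ is almost surely finitely
supported. Since coherent vectors are total, the joint spectral measure
of the $N_k$ is carried by the countable set of such sequences. The
ladder operators connect the corresponding joint eigenspaces, so none of
them is trivial. The assertion now follows from (\ref{modes}).
\end{proof}

\section{ABSOLUTE CONTINUITY DUE TO HIGH FREQUENCIES}\label{sec:ac}

We will compare $\cG$ with its periodic version, in the spirit of
circulant approximations of Toeplitz forms \cite{GS}. Let $u_k$ be the
Fourier coefficients of $u$ for the basis
$e_k(t):=\re^{i\lambda_kt}/\sqrt T$, where $\lambda_k:=2\pi k/T$. Fix
$k_0$ with $\lambda_{k_0}>\|A\|$, and put
$$
 \cG_\circ(x,u):=\sum_{|k|\ge k_0}e_kG(i\lambda_k)u_k .
$$
The difference of the two operators has finite rank:
\begin{align}
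 (\cG-\cG_\circ)(x,u)
 &=C\re^{tA}\Big(x-\frac1{\sqrt T}\sum_{|k|\ge k_0}
 (i\lambda_kI-A)^{-1}Bu_k\Big)\nonumber\\
 &\quad+\sum_{|k|<k_0}\cG(0,e_ku_k).\label{diff}
\end{align}
Define $\cL_\circ$, $\cA_\circ$, $R_\circ$ from $\cG_\circ$ as before.
They also satisfy (\ref{R}), (\ref{taylor}). On the $k$th mode, with
$|k|\ge k_0$, the operator $\cA_\circ$ acts as $\mathsf A(\lambda_k)$,
where
$$
 \mathsf A(\lambda):=G(-i\lambda)^\rT G(i\lambda)\,iJ .
$$

\begin{thm}\label{th:ac}
Suppose (H) fails, and $j$ is the least index with $\Pi_jJ\ne J\Pi_j$.
Then $Q$ has purely absolutely continuous spectrum. For vacuum fields and
a Gaussian initial state, there are $c_1,c_2>0$ such that
\begin{equation}\label{decay}
 |\bE\re^{isQ}|\le c_1\exp(-c_2|s|^{1/(2j)}),\qquad s\in\mR,
\end{equation}
so that $Q$ has an infinitely differentiable density.\hfill$\square$
\end{thm}
\begin{proof}
We first isolate the part of $\mathsf A(\lambda)$ of size
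$O(\lambda^{-2j})$. The subspace $\cF:=\bigoplus_{l<j}\ran\Pi_l$ is
invariant under $J$. Let $E_l$ and $E$ be the orthogonal projections onto
$\ran\Pi_l$ and $\cF^\perp$, and put
$$
 \Lambda:=V(i\lambda)^{-1}\Big(E+\sum_{l<j}(i\lambda)^{l-j}E_l\Big).
$$
As $\lambda\to+\infty$, we have $\Lambda\to E$ and
$(i\lambda)^jG(i\lambda)\Lambda\to\sum_{l\le j}M_l$. Hence
$$
 \Lambda^*\big(i\zeta J-\lambda^{2j}G(i\lambda)^*G(i\lambda)\big)\Lambda
 \to i\zeta JE-\sum_{l\le j}\Pi_l
$$
uniformly on the circle $|\zeta|=\|\Pi_j\|+1$. The limit is block
diagonal and invertible on $\cF\oplus\cF^\perp$. Inversion gives
$$
 (\zeta I-\lambda^{2j}\mathsf A(\lambda))^{-1}
 \to(\zeta I-i\Pi_jJ)^{-1}E .
$$
Integration over the circle produces Riesz projections $E(\lambda)$,
commuting with $\mathsf A(\lambda)$, such that
\begin{equation}\label{slow}
 E(\lambda)\to E,\qquad
 \lambda^{2j}\mathsf A(\lambda)E(\lambda)\to i\Pi_jJ .
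\end{equation}

The symmetric part $\frac12(\Pi_jJ-J\Pi_j)$ of $\Pi_jJ$ is nonzero,
traceless and vanishes on $\cF$. It thus has a unit eigenvector
$\xi\in\cF^\perp$ with a negative eigenvalue. For some $\tau_0,\eta>0$,
$$
 |\re^{-\tau\Pi_jJ}\xi|\ge1+3\eta,\qquad \tau_0\le\tau\le2\tau_0 .
$$
For large $s$, let $\cW$ be spanned by the vectors
$(0,e_kE(\lambda_k)\xi)$ with $k>0$ and
$\tau_0\le s\lambda_k^{-2j}\le2\tau_0$. Then $\dim\cW\ge cs^{1/(2j)}$
with $c>0$. By (\ref{slow}) and orthogonality of the modes, there is a
constant $b$ such that, for all $v\in\cW$ and $K\ge0$,
$$
 \|\re^{is\cA_\circ}v\|\ge(1+2\eta)\|v\|,\quad
 \|(s\cA_\circ)^Kv\|\le b^K\|v\| .
$$

Take $K:=\lceil\ln s\rceil$ and impose the conditions
$(\cA-\cA_\circ)\cA_\circ^lv=0$ for $0\le l<K$. By (\ref{diff}), they
define a subspace of codimension $O(\ln s)$ in $\cW$. On it,
$\cA^lv=\cA_\circ^lv$ for $l\le K$, and (\ref{taylor}) gives
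$$
 \|S_sv-\re^{is\cA_\circ}v\|=O(sb^K/K!)\|v\|=o(1)\|v\| .
$$
By the minimax principle, $S_s$ has at least $cs^{1/(2j)}-O(\ln s)$
singular values not less than $1+\eta$. Now (\ref{overlap}) implies
(\ref{decay}) uniformly over the coherent vectors, which are total. By
Williamson's theorem, any Gaussian initial state is a mixture of coherent
states after a symplectic change of the system variables. Hence
(\ref{decay}) holds for it as well.
\end{proof}

\section{ABSOLUTE CONTINUITY DUE TO DEGENERACY}\label{sec:deg}

It remains to consider the case when (H) holds and (N) fails. For a real
$v\in\cN$, the variable $\phi(v)$ is conserved by $\fU_s$. We will show
that one such variable behaves like the velocity of a free particle. This
requires power asymptotics of the resolvent (\ref{R}).

Let $\fP$ be the ring of functions of large $y>0$ which are the sum of a
convergent Puiseux series $\sum_{l\ge l_0}c_ly^{-l/q}$ and a remainder
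decaying faster than every power. Call a vector \emph{rational} if its
Fourier coefficients are a rational function of $k$ for all large $|k|$.
Such vectors are dense in $\cE$.

\begin{lem}\label{lem:P}
For rational $w,w'\in\cE$ and $c\ge0$, the function
$\bra R(cy)w',R(y)w\ket$ belongs to $\fP$.\hfill$\square$
\end{lem}
\begin{proof}
Consider $R_\circ$ first. Up to a rational function of $y$, the inner
product is $\sum_{|k|\ge k_1}\rho(\lambda_k,y)$, where $\rho$ is rational
in both variables and is $O(\lambda^{-2})$ for fixed $y$. This sum equals
minus the sum of the residues of
$\frac T2\rho(\lambda,y)\cot(T\lambda/2)$ at its finitely many other
poles. By the Newton-Puiseux theorem, the poles $\lambda(y)$ of $\rho$
and its Laurent coefficients at them are convergent Puiseux series. The
residues at poles which remain bounded are therefore in $\fP$.

At an unbounded pole, $\mathsf A(\lambda)$ has the eigenvalue $i/y$ or,
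if $c>0$, $-i/(cy)$. Its nonzero eigenvalues are those of
$G(i\lambda)iJG(-i\lambda)^\rT$. The latter matrix is analytic in
$1/\lambda$, vanishes at infinity and is Hermitian for real $\lambda$. By
Rellich's theorem \cite[Section~II.6]{K}, its eigenvalues are power
series in $1/\lambda$ with real coefficients. Thus $\lambda(y)^p/y$ has a
nonzero imaginary limit for some integer $p\ge1$, and $|\Im\lambda(y)|$
grows like $y^{1/p}$. At such a pole, the cotangent is $\pm i$ and its
derivatives vanish, up to errors decaying faster than every power. These
residues are also in $\fP$.

By (\ref{diff}), the ranges of $\cG-\cG_\circ$ and its adjoint consist of
rational vectors. The same holds for the self-adjoint operator
$$
 \cG^*\cG-\cG_\circ^*\cG_\circ
 =(\cG-\cG_\circ)^*\cG+\cG_\circ^*(\cG-\cG_\circ).
$$
Hence $\cA-\cA_\circ=\alpha\beta^*$, where $\alpha$, $\beta$ have
finitely many rational columns. The matrix inversion lemma gives
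$$
 R=R_\circ-iyR_\circ\alpha\mu^{-1}\beta^*R_\circ,\qquad
 \mu:=I+iy\beta^*R_\circ\alpha .
$$
The entries of $\mu$ are in $\fP$, and $\mu^{-1}=I-iy\beta^*R\alpha$ is
polynomially bounded by (\ref{R}). The Puiseux part of $\det\mu$ is
therefore nonzero, and the entries of $\mu^{-1}$ are in $\fP$. The
assertion for $R$ follows from that for $R_\circ$.
\end{proof}

\begin{thm}\label{th:deg}
If (H) holds and (N) fails, then $Q$ has purely absolutely continuous
spectrum.\hfill$\square$
\end{thm}
\begin{proof}
\emph{Step 1: growth of the resolvent.} Choose $v_0\in\cN$ and a rational
$w$ with $\bra\Gamma v_0,w\ket\ne0$. Put
$f:=(I+iy\cL)^{-1}\cG\Gamma w$, which is bounded in $y$, and
$d:=R(y)w-w$. By (\ref{R}),
\begin{equation}\label{df}
 d=-iy\cG^*f,\quad \cG\Gamma R(y)w=f,\quad y\|f\|^2\le\|d\|\|w\|,
\end{equation}
where the inequality follows from $\|f\|^2=\Re\bra f,\cG\Gamma w\ket$.

Suppose $R(y)w$ has a weak limit $w_\infty$ along a sequence
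$y\to+\infty$. Then $f\to0$, so $\Gamma w_\infty\in\ker\cG$ and
$\bra\Gamma v_0,w_\infty\ket=0$. However, $\Gamma v_0\in\ker\cG$ is
orthogonal to $d$, so that
$\bra\Gamma v_0,R(y)w\ket=\bra\Gamma v_0,w\ket\ne0$ for all $y$. This
contradiction shows that $\|R(y)w\|\to+\infty$.

By Lemma~\ref{lem:P}, after rescaling $w$, we have $\|R(y)w\|\sim y^a$
with a rational exponent $a>0$. Bounded elements of $\fP$ converge, so
$y^{-a}R(y)w$ has a weak limit $v_*$. By (\ref{df}), $v_*\in\cN$.

\emph{Step 2: strong convergence.} With $D$, $Y$ from Lemma~\ref{lem:D},
we have $(I-2D)\cG=\cG(\Gamma-2Y)$. Put
$$
 \chi(v):=\bra v,(\Gamma-2Y)\Gamma v\ket
 =\|v\|^2-2\bra v,Y\Gamma v\ket .
$$
Since $(\Gamma-2Y)\Gamma v_*\in\ker\cG$, we have $\chi(v_*)=0$. Also,
(\ref{df}) gives
$$
 \chi(d)=iy\bra f,(I-2D)f\ket-\bra d,(\Gamma-2Y)\Gamma w\ket=O(y^a).
$$
Divide by $y^{2a}$ and use compactness of $Y$ to obtain
$2\bra v_*,Y\Gamma v_*\ket=1$. Thus $\|v_*\|=1$, and the convergence is
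strong. The function $\|y^{-a}R(y)w-(2y)^{-a}R(2y)w\|^2$ is in $\fP$ and
tends to zero, so it is $O(y^{-2\delta})$ for some $0<\delta<1$.
Summation along $y,2y,4y,\dots$ yields
\begin{equation}\label{power}
 R(y)w=y^av_*+O(y^{a-\delta}).
\end{equation}

\emph{Step 3: passage to the group.} Fix an integer $K\ge2+2/\delta$. The
exponents $a,a-1,-1,\dots,-K$ are distinct. Since generalised Vandermonde
matrices are nonsingular, there are numbers $b_1,\dots,b_{K+2}$ with
$$
 \sum_lb_ll^a=0,\quad \sum_lb_ll^{a-1}=-1,\quad \sum_lb_ll^{-k}=0
$$
for $1\le k\le K$. Put $h:=\sum_lb_lR(ly)w$. The identity
$iy\cA R(ly)=(I-R(ly))/l$ gives, by induction,
$$
 (iy\cA)^kh=(-1)^k\sum_lb_ll^{-k}R(ly)w,\qquad 0\le k\le K .
$$
Let $\epsilon:=y^{-\delta/2}$. By (\ref{power}), all these vectors are
$O(y^a)$, and
$$
 h=O(\epsilon^2y^a),\qquad iy\cA h=y^av_*+O(\epsilon^2y^a).
$$
The parameter $s:=\epsilon y$ takes all large values, and
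$s\epsilon^{K-2}\le1$. Hence (\ref{taylor}) gives
$S_sh=\epsilon y^av_*+O(\epsilon^2y^a)$. Divide by $\epsilon y^a$ and
take real or imaginary parts, using that $S_s$ is real. This produces
real vectors $v\ne0$ and $h_s$ such that
\begin{equation}\label{escape}
 \|h_s\|+\|v-S_sh_s\|=O(s^{-\delta/2}),\qquad s\to+\infty .
\end{equation}

\emph{Step 4: a nonstationary phase argument.} Factor
$\fH=L^2(\mR)\otimes\fH'$ so that $\phi(v)$ is multiplication by the
coordinate $q$. Let $\fD$ be the space of vectors for which all the norms
$\|\psi\|_k:=\|(I+\hat N)^{k/2}\psi\|$ are finite, where $\hat N$ is the
number operator of $\fH$. Let $\fD_\gamma$ consist of those which vanish
for $|q|\le\gamma$. The union of $\fD_\gamma$ over $\gamma>0$ is dense in
$\fH$.

Division by $q$ is continuous on $\fD_\gamma$. Every $\phi(e)$ is a
linear combination of $q$, $\partial_q$ and a field on $\fH'$. It thus
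preserves $\fD_\gamma$, and
$\|\phi(e)\psi\|_k\le c_k\|e\|\|\psi\|_{k+1}$. For $\psi\in\fD_\gamma$
and $\psi'\in\fD$, (\ref{flow}) implies
\begin{align*}
 \bra\psi,\fU_s\psi'\ket
 &=\bra\phi(v-S_sh_s)q^{-1}\psi,\fU_s\psi'\ket\\
 &\quad+\bra q^{-1}\psi,\fU_s\phi(h_s)\psi'\ket .
\end{align*}
Both terms have the same form as the left-hand side, and each gains a
factor $O(s^{-\delta/2})$ by (\ref{escape}). After $k$ iterations,
$\bra\psi,\fU_s\psi\ket=O(s^{-k\delta/2})$. This is integrable for
$k>2/\delta$, which completes the proof.
\end{proof}

\section{LOWER TAIL OF THE COST}\label{sec:tail}

Suppose now that the fields are in the vacuum state and the initial state
is zero-mean Gaussian, with real covariance matrix $\Sigma$. The real
covariance operator of $CX$ is $\cP:=\cG(\Sigma\oplus I)\cG^*$. For trace
class operators $P\succeq0$ and $L=L^*$, define
\begin{align}
 \Delta_\theta(P,L)&:=\ln\det(I+P\tau_\theta(L))\nonumber\\
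 &\qquad-\Tr\ln(I+\tanh(2\theta|L|)),\label{Delta}
\end{align}
where $\tau_\theta(x):=\tanh(2\theta x)/x$ and $\tau_\theta(0):=2\theta$.
Then
\begin{equation}\label{laplace}
 -2\ln\bE\re^{-\theta(Q-Q_*)}=\Delta_\theta(\cP,\cL),\qquad\theta>0 .
\end{equation}
This is the counterpart, for negative exponents, of the formula for
quadratic-exponential functionals in \cite{VPJ21}. To verify it, recall
Mehler's formula \cite{F}: if $[\xi,\eta]=2i$, the Weyl symbol of
$\re^{-\theta\sigma(\xi^2+\eta^2-2)}$ is
$(1+t)\re^{-t(\xi^2+\eta^2)/2}$, with $t=\tanh(2\theta\sigma)$. Multiply
these symbols, and those of the commuting squares in $Q_{\rm cl}$, over
finitely many terms of (\ref{modes}). Averaging over the Gaussian Wigner
distribution and passing to the limit gives (\ref{laplace}).

\begin{thm}\label{th:tail}
Let $\Pi\succeq0$, let the state be as above, and suppose (\ref{crit})
fails. Then
\begin{equation}\label{ball}
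 \lim_{\epsilon\to0+}\epsilon\ln\bP(Q\le Q_*+\epsilon)
 =-\tfrac14\kappa^2T^2,
\end{equation}
where
$$
 \kappa:=\frac1{2\pi}\int_0^{+\infty}
 \Delta_{1/x^2}(M_1M_1^\rT,iM_1JM_1^\rT)\rd x
$$
is finite and positive, and $M_1=CB$.\hfill$\square$
\end{thm}
\begin{proof}
Put $\cP_\circ:=\cG_\circ\cG_\circ^*$ and $G_k:=G(i\lambda_k)$. Then
$$
 \Delta_\theta(\cP_\circ,\cL_\circ)=\sum_{|k|\ge k_0}
 \Delta_1(\theta G_kG_k^*,i\theta G_kJG_k^*).
$$
For the $k$th summand, both terms in (\ref{Delta}) lie between $0$ and
$r\ln(1+c\theta/\lambda_k^2)$ for a constant $c$. Each therefore sums to
$O(\sqrt\theta)$. Since $i\lambda_kG_k\to M_1$, dominated convergence of
the Riemann sums in $x=\lambda_k/\sqrt\theta$ gives $\kappa<+\infty$ and
\begin{equation}\label{riemann}
 \theta^{-1/2}\Delta_\theta(\cP_\circ,\cL_\circ)\to2\kappa T,
 \qquad\theta\to+\infty .
\end{equation}

By (\ref{diff}), $\cP-\cP_\circ$ and $\cL-\cL_\circ$ have finite rank.
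Interlacing of singular values shows that the trace in (\ref{Delta})
changes by $O(1)$ when $\cL_\circ$ is replaced with $\cL$. For the
determinant, use the expansion
$$
 \tau_\theta(x)=\sum_{l\ge0}\frac{4\theta}{4\theta^2x^2+a_l^2},
 \qquad a_l:=\pi(l+\tfrac12).
$$
Fix $\eta>0$. If $a_l\le\theta^2$, round $a_l^2$ down to a power of
$1+\eta$. Otherwise, delete $4\theta^2x^2$ from the denominator. The
result is a rational function $\tilde\tau$ of degree $O(\ln\theta)$. For
large $\theta$, it satisfies
$\tau_\theta\le\tilde\tau\le(1+\eta)\tau_\theta$ on the spectra of $\cL$
and $\cL_\circ$. By the resolvent identity,
$\tilde\tau(\cL)-\tilde\tau(\cL_\circ)$ has rank $O(\ln\theta)$.

The function $\ell(P,H):=\ln\det(I+PH)$ increases with $H\succeq0$, and
$\ell(P,(1+\eta)H)\le(1+\eta)\ell(P,H)$. Since
$\tilde\tau=O(\theta)$, interlacing gives
\begin{align*}
 \ell(\cP,\tau_\theta(\cL))
 &\le\ell(\cP_\circ,\tilde\tau(\cL_\circ))+O(\ln^2\theta)\\
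 &\le(1+\eta)\ell(\cP_\circ,\tau_\theta(\cL_\circ))+O(\ln^2\theta).
\end{align*}
The same holds with the two pairs of operators interchanged. As $\eta$ is
arbitrary, (\ref{riemann}) remains valid for $(\cP,\cL)$.

To prove $\kappa>0$, let $w$ be a vector of $m$ vacuum variables with
$[w,w^\rT]=2iJ$, such as a QKL coefficient of $W$ in \cite{VPJ19}. Apply
(\ref{modes}), (\ref{laplace}) to $w^\rT\Pi_1w$. They show that the
integrand defining $\kappa$ is positive unless the vacuum is an
eigenvector of $w^\rT\Pi_1w$. In that case, the flow $\re^{-s\Pi_1J}$
would preserve the vacuum covariance and be orthogonal, which would imply
(\ref{crit}).

Finally, de Bruijn's Tauberian theorem \cite[Theorem~4.12.9]{BGT} states,
for a random variable $\xi\ge0$ and $b>0$, that
$\ln\bE\re^{-\theta\xi}\sim-b\sqrt\theta$ is equivalent to
$\ln\bP(\xi\le\epsilon)\sim-b^2/(4\epsilon)$. Taking $b=\kappa T$ proves
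(\ref{ball}).
\end{proof}

The constant has a closed form for a single field channel, $m=2$. Let
$B^\rT\Pi B$ have distinct positive eigenvalues $\alpha$, $\beta$, and put
$$
 \sigma:=\sqrt{\alpha\beta},\qquad
 z:=\Big(\frac{\sqrt\alpha-\sqrt\beta}{\sqrt\alpha+\sqrt\beta}\Big)^2 .
$$
With $t=\tanh(2\sigma/x^2)$, the integrand defining $\kappa$ is
$$
 \ln\frac{(1+\alpha t/\sigma)(1+\beta t/\sigma)}{(1+t)^2}
 =\ln\frac{1-z\re^{-8\sigma/x^2}}{1-z}.
$$
Expansion in powers of $z$ and the identity
$\int_0^{+\infty}(1-\re^{-b/x^2})\rd x=\sqrt{\pi b}$ turn (\ref{ball})
into
$$
 \ln\bP(Q\le Q_*+\epsilon)\sim
 -\frac{T^2\sqrt{\alpha\beta}}{2\pi\epsilon}
 \Big(\sum_{k\ge1}\frac{z^k}{\sqrt k}\Big)^2 .
$$
The coefficient of $-1/\epsilon$ tends to zero as $\beta\to\alpha$. As
$\beta\to0$, it tends to the Cameron-Martin constant $\alpha T^2/8$ of a
classical Wiener process with variance rate $\alpha$.

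\section{APPLICATION TO PARAMETRIC AMPLIFIERS}\label{sec:ex}

A one-mode amplifier with pump parameter $\gamma$ has
$A=\diag(\gamma-1,-\gamma-1)$ and $B=\sqrt2I_2$. By
Theorem~\ref{th:main}, the cost $\int_0^T(\alpha q^2+\beta p^2)\rd t$,
with $\alpha,\beta>0$, has pure point spectrum exactly when
$\alpha=\beta$, for any pump and any horizon. An arbitrarily small
difference between the weights makes it purely absolutely continuous.

Condition (N) is illustrated by the two-mode amplifier
\begin{align*}
 \rd X_1&=(-X_1+\gamma ZX_2)\rd t+\sqrt2\,\rd W_1,\\
 \rd X_2&=(-X_2+\gamma ZX_1)\rd t+\sqrt2\,\rd W_2,
\end{align*}
where $X_1$, $X_2$ are position-momentum pairs, $Z:=\diag(1,-1)$ and
$\gamma>0$. Let $Q=\int_0^TX_1^\rT X_1\rd t$, which is the integrated
photon number of the first mode up to scaling and a shift. The matrix
$M_1=\sqrt2\,[I_2\ \ 0]$ has full row rank, so there are no further
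weights, and (H) holds.

The elements $v_b$ of $\ker\cG$ are parameterised by the trajectories
$b\in H^1([0,T],\mC^2)$ of the second mode:
$$
 x=(0,b(0)),\quad u_1=-\gamma Zb/\sqrt2,\quad u_2=(\dot b+b)/\sqrt2 .
$$
Since $Z\bJ Z=-\bJ$, this space is not invariant under $\Gamma$. The norm
condition of \cite{NNS} therefore fails, because it would make
$\|\cG v\|$ and $\|\cG\Gamma v\|$ comparable. Integration by parts gives
\begin{align*}
 -2i\bra v_c,\Gamma v_b\ket&=c(0)^*\bJ b(0)+c(T)^*\bJ b(T)\\
 &\quad+\int_0^T\big(\dot c^*\bJ\dot b+(1-\gamma^2)c^*\bJ b\big)\rd t .
\end{align*}
Hence (N) fails if and only if the boundary value problem
$$
 \ddot b=(1-\gamma^2)b,\qquad \dot b(0)=b(0),\qquad \dot b(T)=-b(T)
$$
has a nonzero solution. There is none for $\gamma\le1$, and the spectrum
of $Q$ is then pure point for all $T$. For $\gamma>1$, put
$\omega:=\sqrt{\gamma^2-1}$. The spectrum is purely absolutely continuous
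at the horizons
$$
 T=\frac{2\arctan(1/\omega)+\pi k}{\omega},\qquad k=0,1,2,\dots,
$$
and pure point at every other horizon.

\section{CONCLUSION}\label{sec:conc}

The integral quadratic cost of an OQHO with a constant positive
semi-definite weight has been shown to have neither singular continuous
nor mixed spectrum. It is quantised exactly when the high-frequency
weights commute with $J$ and the symplectic form is nondegenerate on the
trajectories of zero cost. When the first weight does not commute with
$J$, the lower tail in vacuum fields with a zero-mean Gaussian initial
state obeys (\ref{ball}), whose constant is independent of $A$ and of the
initial covariance. Lower tails in the other absolutely continuous cases,
as well as time-varying weights and terminal costs, have not been treated
here.

\begin{thebibliography}{99}
\bibitem{BGT} N.H.Bingham, C.M.Goldie, and J.L.Teugels, \emph{Regular
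Variation}, Cambridge University Press, 1987.
\bibitem{BD} L.Bruneau and J.Derezi\'nski, Bogoliubov Hamiltonians and
one-parameter groups of Bogoliubov transformations,
arXiv:math-ph/0511069.
\bibitem{CM} R.H.Cameron and W.T.Martin, The Wiener measure of Hilbert
neighborhoods in the space of real continuous functions, \emph{J. Math.
and Phys.}, vol. 23, 1944, pp. 195--209.
\bibitem{C} A.A.Clerk, Full counting statistics of energy fluctuations in
a driven quantum resonator, arXiv:1106.0276.
\bibitem{Cu} B.\'Curgus, On the regularity of the critical point infinity
of definitizable operators, \emph{Integr. Equ. Oper. Theory}, vol. 8,
1985, pp. 462--488.
\bibitem{D} J.Derezi\'nski, Bosonic quadratic Hamiltonians,
arXiv:1608.03289.
\bibitem{FFR} C.J.Fewster, L.H.Ford, and T.A.Roman, Probability
distributions of smeared quantum stress tensors, arXiv:1004.0179.
\bibitem{F} G.B.Folland, \emph{Harmonic Analysis in Phase Space},
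Princeton University Press, 1989.
\bibitem{GS} U.Grenander and G.Szeg\H{o}, \emph{Toeplitz Forms and Their
Applications}, University of California Press, 1958.
\bibitem{Kai} T.Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.
\bibitem{K} T.Kato, \emph{Perturbation Theory for Linear Operators},
Springer, 1976.
\bibitem{NNS} P.T.Nam, M.Napi\'orkowski, and J.P.Solovej, Diagonalization
of bosonic quadratic Hamiltonians by Bogoliubov transformations,
\emph{J. Funct. Anal.}, vol. 270, 2016; arXiv:1508.07321.
\bibitem{P} K.R.Parthasarathy, \emph{An Introduction to Quantum
Stochastic Calculus}, Birkh\"auser, 1992.
\bibitem{S} D.Shale, Linear symmetries of free boson fields, \emph{Trans.
Amer. Math. Soc.}, vol. 103, 1962, pp. 149--167.
\bibitem{VPJ17} I.G.Vladimirov, I.R.Petersen, and M.R.James, Multi-point
Gaussian states, quadratic-exponential cost functionals, and large
deviations estimates for linear quantum stochastic systems,
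arXiv:1707.09302.
\bibitem{VPJ19} I.G.Vladimirov, I.R.Petersen, and M.R.James, A quantum
Karhunen-Loeve expansion and quadratic-exponential functionals for linear
quantum stochastic systems, arXiv:1904.03265.
\bibitem{VJP19} I.G.Vladimirov, M.R.James, and I.R.Petersen, A
Karhunen-Loeve expansion for one-mode open quantum harmonic oscillators
using the eigenbasis of the two-point commutator kernel,
arXiv:1909.07377.
\bibitem{VPJ21} I.G.Vladimirov, I.R.Petersen, and M.R.James,
Quadratic-exponential functionals of Gaussian quantum processes,
arXiv:2103.09279.
\bibitem{VP22} I.G.Vladimirov and I.R.Petersen, State-space computation
of quadratic-exponential functional rates for linear quantum stochastic
systems, arXiv:2201.10492.
\end{thebibliography}

\end{document}
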